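# Multiparameter Families of Optimization Problems: Equality Constraints and the Branching of Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generic $k$-parameter families of optimization problems with $n$ variables and $m<n$ equality constraints. For $C^3$ data, we extend the genericity, manifold, and index theorems of Jongen, Jonker, and Twilt from $k=1$ to every $k$; the manifold is now a resolution of the set of generalized critical points. Our main theorem concerns the number of critical points that can coalesce at one point, which is at most two for $k=1$. For generic $C^\infty$ data, this number is at most $2^{\kappa\sqrt k+O(k^{1/3})}$, uniformly in $n$ and $m$, with an explicit constant $\kappa\approx2.171$. Where the multiplier is unique up to a factor, $\kappa$ can be replaced by $\sqrt2$. Both constants are optimal, as shown by open sets of families with suitable $n,m$ depending on $k$.

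**Key Words.** Parametric optimization, generalized critical points, quadratic index, branching number, multiplicity.

## 1. Introduction

Let $0\le m<n$ and $k\ge1$, and put $d=n-m$. A map $F=(f_0,\dots,f_m)^\top\in C^3(\mathbb R^{n+k},\mathbb R^{m+1})$ defines, for each $t\in\mathbb R^k$, the problem

$$P(t):\quad\text{minimize } f_0(x,t),\ \text{ subject to } F_0(x,t)=0,\tag{1}$$

where $F_0=(f_1,\dots,f_m)^\top$. We write $z=(x,t)$. Function spaces carry the strong (Whitney) topology.

**Definition 1.1.** The point $z$ is a *generalized critical point* (g.c. point) if $F_0(z)=0$ and $\operatorname{rank}D_xF(z)\le m$. These points form the set $\Sigma(F)$. A g.c. point is a *nondegenerate critical point* if $D_xF_0(z)$ has rank $m$ and the Hessian of the Lagrange function is nonsingular on $\ker D_xF_0(z)$. The number of negative eigenvalues of this restricted Hessian is the *quadratic index*.

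Our starting point is the following theorem of Jongen, Jonker, and Twilt.

**Theorem 1.1.** (Ref. 1, Theorems 2.1–2.3). Let $k=1$. For $F$ in an open and dense subset of $C^3$, the set $\Sigma(F)$ is empty or a $C^2$-curve. It consists of nondegenerate critical points (Type 1) and isolated quadratic turning points. At a turning point, either the restricted Hessian is singular and the index changes by one (Type 2), or the constraint gradients are dependent and the index changes from $\alpha$ to $d-\alpha$ (Type 3).

**Definition 1.2.** The *branching number* $b(F,z)$ is the supremum of all $b$ such that every neighborhood of $z$ contains $b$ distinct g.c. points with a common parameter value.

In Theorem 1.1, we have $b(F,z)\le2$ everywhere. We ask what replaces the curve, the index rules, and this bound when $k$ is arbitrary.

Ref. 2 adds inequality constraints for $k=1$. Singularity theory provides normal forms in low codimension (Refs. 3 and 4), and constraint maps with up to four parameters are classified in Ref. 5. Such lists do not cover arbitrary $k$; for the complexity of stationary point sets in general, see Ref. 6.

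The closest quantitative results concern $n$ equations in $n$ unknowns. Gabrielov and Khovanskii (Ref. 7) bounded the multiplicity of a zero in a generic family. In codimension at most $n$, Pukhlikov (Refs. 8 and 9) obtained an upper bound of order $\sqrt n\,e^{\omega\sqrt n}$, with $\omega$ constant, against examples of order $2^{\sqrt n}$. These estimates do not apply to (1). The Lagrange equations are not a generic system, and their solutions are not isolated when the normalized multiplier is not unique. We shall see that, for large $k$, the greatest branching occurs precisely at such points.

Our upper bound builds on two known ideas: Teissier's idealistic Bertini theorem (Ref. 10), and Hickel's bound for the multiplicity of an ideal by a product of Łojasiewicz exponents (Ref. 11; see also Ref. 12). We prove the versions that we need. For the lower bound, we show that the number of complex critical points of a generic quadratic problem, computed by Nie and Ranestad (Ref. 13), can be attained by real points. That construction is in the tradition of the small-perturbation method of real algebraic geometry (cf. Ref. 14 for intersections of quadrics).

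## 2. Statement of the Theorems

For $z\in\Sigma(F)$, put

$$\operatorname{Coker}(z)=\{\lambda\in\mathbb R^{m+1}\mid\lambda^\top D_xF(z)=0\},\qquad \rho(z)=\dim\operatorname{Coker}(z),$$

and $K(z)=\ker D_xF(z)$. Then $\dim K(z)=d+\rho(z)-1$. We write $\lambda=(\lambda_0,\dots,\lambda_m)^\top$.

To deal with points where $\rho>1$, we use the standard resolution of a determinantal set. Let $\mathbb G$ be the Grassmannian of $d$-planes in $\mathbb R^n$, and put

$$\hat\Sigma(F)=\{(z,\lambda,T)\in\Sigma(F)\times S^m\times\mathbb G\mid\lambda\in\operatorname{Coker}(z),\ T\subset K(z)\}.$$

Locally on $S^m\times\mathbb G$, choose smooth matrices $U(\lambda),V(T),V'(T)$ whose columns are orthonormal bases of $\lambda^\perp,T,T^\perp$. Define

$$\Psi=(F_0,\ \lambda^\top D_xF,\ U^\top D_xF\,V),\qquad A=U^\top D_xF\,V',\qquad H=V^\top D_x^2(\lambda^\top F)V.$$

Then $\hat\Sigma(F)=\Psi^{-1}(0)$. If $m=0$, we put $\det A=1$.

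**Definition 2.1.** $F$ is *regular* if the map $(z,\lambda,T)\mapsto(\Psi,\lambda_0,A,H)$ is transversal to all manifolds

$$\{0\}\times\mathcal S_1\times\mathcal S_2\times\mathcal S_3.\tag{2}$$

Here $\mathcal S_1$ is $\{0\}$ or $\mathbb R\setminus\{0\}$, and $\mathcal S_2$ [resp., $\mathcal S_3$] consists of the $m\times m$ [resp., symmetric $d\times d$] matrices of a fixed rank.

A change of the bases preserves the manifolds (2), so regularity does not depend on their choice.

**Theorem 2.1.** (Genericity). The regular maps form an open and dense subset of $C^3(\mathbb R^{n+k},\mathbb R^{m+1})$.

**Theorem 2.2.** (Manifold). Let $F$ be regular, with $\Sigma(F)\ne\emptyset$.

(i) $\hat\Sigma(F)$ is a $k$-dimensional $C^2$-manifold. In local coordinates, the Jacobian determinant of its projection to the parameter space is a nonvanishing $C^1$-multiple of

$$\lambda_0\,(\det A)^{d+2}\det H.\tag{3}$$

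(ii) Near every point with $\rho=1$, the set $\Sigma(F)$ is a $k$-dimensional $C^2$-submanifold, doubly covered by $\hat\Sigma(F)$. If $k\le d+1$, then $\rho=1$ everywhere.

For $\lambda\in\operatorname{Coker}(z)$, let $n_-(\lambda),n_0(\lambda),n_+(\lambda)$ count the negative, zero, and positive eigenvalues of $D_x^2(\lambda^\top F)(z)$ restricted to $K(z)$.

**Theorem 2.3.** (Quadratic Index). Let $F$ be regular, $z\in\Sigma(F)$, and $0\le i\le d$. Then $z$ is a limit of nondegenerate critical points of index $i$ if and only if some nonzero $\lambda\in\operatorname{Coker}(z)$ satisfies

$$\lambda_0\ge0,\qquad n_-(\lambda)-\rho(z)+1\le i\le n_-(\lambda)+n_0(\lambda).\tag{4}$$

For $k=1$, these theorems give back Theorem 1.1. Indeed, $A$ is then nonsingular, and $\lambda_0\det H$ has only simple zeros. By (3), these zeros are quadratic turning points. By (4), the adjacent indices are $\alpha,\alpha+1$ if $\det H=0$, and $\alpha,d-\alpha$ if $\lambda_0=0$.

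We come to the main theorem. For $F\in C^\infty$ and $\bar z=(\bar x,\bar t)$, the *multiplicity* $\mu(F,\bar z)$ is the codimension, in the ring of smooth germs at $\bar x$, of the ideal generated by $F_0(\cdot,\bar t)$ and the $(m+1)$-minors of $D_xF(\cdot,\bar t)$. Put

$$\mathcal H(p)=-p\log_2p-(1-p)\log_2(1-p),\qquad\kappa=\max_{0<p\le1}\frac{p+\mathcal H(p)}{\sqrt p}\approx2.171.\tag{5}$$

**Theorem 2.4.** (Branching). There is an absolute constant $C$ such that the following holds for every $k\ge1$.

(i) For all $0\le m<n$, there is an open and dense set of maps $F\in C^\infty(\mathbb R^{n+k},\mathbb R^{m+1})$ such that

$$b(F,z)\le\mu(F,z)\le2^{\kappa\sqrt k+Ck^{1/3}},\qquad\text{for all }z\in\Sigma(F).$$

At points with $\rho(z)=1$, in particular where the constraint gradients are independent, this holds with $\sqrt2$ in place of $\kappa$.

(ii) For suitable $0\le m<n$, there is a nonempty open set of maps $F\in C^\infty(\mathbb R^{n+k},\mathbb R^{m+1})$, each of which has a point $z$ with

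$$b(F,z)\ge2^{\kappa\sqrt k-C\log_2(k+1)}.$$

With $\sqrt2$ in place of $\kappa$, this holds for $m=0$ and suitable $n$.

## 3. Proof of the Theorems

We first prove Theorems 2.1–2.3, and then the lower bound in Theorem 2.4. The upper bound is proved last: first in the special case where all constraint gradients vanish, and then in general by means of local coordinates.

**Proof of Theorem 2.1.** At $\omega\in\hat\Sigma(F)$, choose a nonsingular submatrix of $A$ and a nonsingular principal submatrix of $H$, both of maximal size. The corresponding Schur complements $A^*,H^*$ vanish at $\omega$. Near $\omega$, they determine the rank of $A$ and the inertia of $H$. Transversality at $\omega$ is therefore equivalent to the following condition.

$(*)$ The maps $\Psi,A^*,H^*$, together with $\lambda_0$ if it vanishes at $\omega$, form a submersion at $\omega$.

This submersion property persists under small changes of $\omega$ and of the 3-jet of $F$, and it implies transversality to all manifolds (2) nearby. Since $S^m\times\mathbb G$ is compact, the 3-jets at which transversality fails for some $(\lambda,T)$ form a closed set. This proves openness.

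Next, let $F$ be smooth, and add a polynomial map $Q(x)$ of degree at most two. The map $(\Psi,A,H)$ is a submersion with respect to $Q$ alone, and $\lambda_0$ is a submersion on $S^m$ at its zeros. By parametric transversality, $F+Q$ is regular for almost all $Q$. Using cutoff functions, we see that regularity over a given compact set is a dense, as well as open, property. The Baire property of the strong topology and the density of $C^\infty$ in $C^3$ (Ref. 15) complete the proof. □

**Proof of Theorem 2.2.** The submersion $\Psi$ has $n+m+md$ components, and its domain has dimension $k+n+m+md$. So $\hat\Sigma(F)$ is a $C^2$-manifold of dimension $k$. The Jacobian in question is a nonvanishing $C^1$-multiple of $\det D_{(x,\lambda,T)}\Psi$.

On $\hat\Sigma(F)$, we have $D_xF=UAV'^\top$. Let $U_0$ be $U$ without its top row. Since the matrix $(\lambda,U)$ is orthogonal, $\det U_0=\pm\lambda_0$. Write the variations of $x,\lambda,T$ as $V\xi+V'\xi'$, $U\eta$, $V'\Theta$, where $\Theta$ is an $m\times d$ matrix. Then

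$$\begin{aligned}
\delta F_0&=U_0A\xi',\\
\delta(\lambda^\top D_xF)\,V&=\xi^\top H+\text{terms in }\xi',\\
\delta(\lambda^\top D_xF)\,V'&=\eta^\top A+\text{terms in }\xi,\xi',\\
\delta(U^\top D_xF\,V)&=A\Theta+\text{terms in }\xi,\xi'.
\end{aligned}$$

This system is block triangular, and its determinant is (3), up to sign.

Near a point with $\rho=1$, Cramer's rule expresses $\pm\lambda$ and $T$ on $\hat\Sigma(F)$ as $C^2$-functions of $z$. Hence each of the two sheets is embedded in $\mathbb R^{n+k}$ by the projection. If $\rho(z)\ge2$, the fiber over $z$ has dimension $(\rho-1)(d+1)\ge d+1$. It lies in $\{\det A=0\}$, which is a finite union of manifolds of dimension at most $k-1$. Thus $k\ge d+2$. □

**Proof of Theorem 2.3.** Let $\hat\Sigma_i\subset\hat\Sigma(F)$ be the set where $\lambda_0>0$, the matrices $A,H$ are nonsingular, and $H$ has $i$ negative eigenvalues. Since $D_xF_0=U_0AV'^\top$, it projects onto the set of nondegenerate critical points of index $i$. The projection is proper, so we must decide whether the closure of $\hat\Sigma_i$ contains a point $(z,\lambda,T)$.

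By $(*)$, such a point lies in the closure exactly when $\lambda_0\ge0$ and $H$ has at most $i$ negative and at most $d-i$ positive eigenvalues. For given $\lambda$, a plane $T\subset K(z)$ with the latter property exists if and only if

$$n_-(\lambda)\le i+\rho-1,\qquad n_+(\lambda)\le d-i+\rho-1.\tag{6}$$

Necessity holds because $T$ has codimension $\rho-1$ in $K(z)$. For sufficiency, take a diagonalizing basis of $K(z)$. Delete $\max(n_--i,0)$ negative vectors and $\max(n_+-d+i,0)$ positive vectors. By (6) and $n_-+n_+\le d+\rho-1$, at most $\rho-1$ vectors are deleted. Any $d$ of the remaining ones span a suitable $T$. Finally, (6) is equivalent to the inequalities for $i$ in (4). □

We turn to the lower bound. In the next lemma, we allow as many constraints as variables; a nondegenerate critical point is then a regular solution of the constraints.

**Lemma 3.1.** For each $n\ge0$, there are real polynomials $p_0,\dots,p_{n+1}$ of degree at most two on $\mathbb R^n$ with the following property. For $0\le r\le n$, the problem

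$$\text{minimize }p_0,\ \text{ subject to }p_1=\dots=p_r=0,\tag{7}$$

has a set $S_r$ of $2^r\binom nr$ nondegenerate critical points on which $p_{r+1}>0$.

**Proof.** For $n=0$, take $p_0=p_1=1$. Suppose that the polynomials are given for $n$, and put $S_{n+1}=\emptyset$.

We may assume that the multiplier of $p_r$ is nonzero at each $\bar x\in S_r$, $r\ge1$. Indeed, adding a small multiple of $Dp_r(\bar x)x$ to $p_0$ changes this multiplier, and all other required properties are open. Choose $\varepsilon>0$ such that the sets $S_r$ persist, with all these properties, when the constraints are replaced by $p_i=\varepsilon_i$ with $|\varepsilon_i|<\varepsilon$.

With a new variable $y$, put

$$\tilde p_0=p_0(x)+y^2,\qquad\tilde p_r=c_r(y-a_r)^2-p_r(x)\quad(1\le r\le n+1),\qquad\tilde p_{n+2}=1,$$

and $\tilde S_0=S_0\times\{0\}$. We choose $a_r$, $c_r>0$, and $\tilde S_r$ successively. Take $a_r$ different from the $y$-coordinates of all points of $\tilde S_{r-1}$, and such that

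$$\varepsilon_i:=c_i(a_r-a_i)^2<\varepsilon,\qquad1\le i<r.$$

For $r>1$, these inequalities hold whenever $a_r$ is close to $a_{r-1}$. For large $c_r$, we then have $\tilde p_r>0$ on $\tilde S_{r-1}$.

Substitute $y=a_r+\eta/\sqrt{c_r}$. As $c_r\to\infty$, the new problem (7) converges coefficientwise to

$$\text{minimize }p_0(x)+a_r^2,\ \text{ subject to }p_i(x)=\varepsilon_i\ (1\le i<r),\quad p_r(x)=\eta^2.$$

Each point $x$ of the perturbed set $S_{r-1}$ gives two nondegenerate critical points $(x,\pm\sqrt{p_r(x)})$ of this problem. Each point $x$ of the perturbed set $S_r$ gives another one, $(x,0)$. To see the latter, use local coordinates $(w,p_r)$ on $\{p_i=\varepsilon_i,\ 1\le i<r\}$, and write $p_0=g(w,p_r)$. The Hessian of $g(w,\eta^2)$ is block diagonal, with blocks $D_w^2g$ and $2\,\partial g/\partial p_r$. Both are nonsingular by our assumptions.

For large $c_r$, all these points persist. Their number is

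$$2\cdot2^{r-1}\binom n{r-1}+2^r\binom nr=2^r\binom{n+1}r.\qquad\square$$

**Lemma 3.2.** Let $P:\mathbb R^n\to\mathbb R^{m+1}$ be a polynomial map of degree at most $\delta$, $\delta\ge2$, which defines a problem with $b$ nondegenerate critical points. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{m+1}$ of degree less than $\delta$. If $k\ge\dim\mathcal P$, then every $F$ in some nonempty open subset of $C^\infty$ has a point with $b(F,z)\ge b$.

**Proof.** Keeping surplus parameters fixed, we identify the parameter space with $\mathcal P$. Let $P_\delta$ be the part of $P$ of degree $\delta$, and let $F$ be close to the family $P_\delta(x)+t(x)$.

Let $\theta(t)\in\mathcal P$ be the Taylor polynomial of $F(\cdot,t)$ at $0$ of degree $\delta-1$. The map $\theta$ is $C^1$-close to the identity. So it has a zero $\bar t$ near $0$, and it is invertible near $\bar t$. Choose $t_\varepsilon\to\bar t$ with

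$$\theta(t_\varepsilon)(x)=\varepsilon^\delta(P-P_\delta)(x/\varepsilon).$$

As $\varepsilon\downarrow0$, the maps $\varepsilon^{-\delta}F(\varepsilon x,t_\varepsilon)$ converge to $P-P_\delta+Q$ in $C^2$ on compact sets. Here $Q$ is the Taylor term of $F(\cdot,\bar t)$ of degree $\delta$, which is close to $P_\delta$. The $b$ critical points therefore persist. In the original coordinates, they all tend to $(0,\bar t)$. □

**Proof of Theorem 2.4(ii).** By enlarging $C$, we need only consider large $k$. The quotient in (5) tends to $0$ as $p\to0$, equals $2$ at $p=1$, and exceeds $2$ at $p=1/3$. So it has a maximizer $p\in(0,1)$. Put

$$m=\lfloor\sqrt{pk}\rfloor-1,\qquad n=\lfloor\sqrt{k/p}\rfloor-1.$$

Then $(m+1)(n+1)\le k$. Lemmas 3.1 and 3.2, with $\delta=2$, give $b(F,z)\ge2^m\binom nm$. By Stirling's formula, the binary logarithm of this number is $\kappa\sqrt k+O(\log k)$.

For $m=0$, take $P=\sum_j(x_j^3-x_j)$, $\delta=3$, and the largest $n$ with $(n+1)(n+2)/2\le k$. This gives $2^n$ critical points, where $n=\sqrt{2k}+O(1)$. □

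For the upper bound, we work over $\mathbb C$. A *general* point of an irreducible variety is a point of a suitable nonempty Zariski-open subset. An *arc* is a holomorphic curve germ at $\tau=0$, and $\operatorname{ord}$ denotes the least order of its components, with $\operatorname{ord}0=\infty$. An arc $x$ is *centered* if $0<\operatorname{ord}x<\infty$. We write $\mathcal O_N$ for the ring of holomorphic germs at $0\in\mathbb C^N$.

The next lemma is a form of Teissier's theorem.

**Lemma 3.3.** Let $W$ be an irreducible algebraic subset of a finite-dimensional space of polynomial maps $P=(p_i)$ on $\mathbb C^N$. For general $P\in W$, every $G$ in the tangent space $T_PW$, and all arcs $x,\lambda$, we have

$$\operatorname{ord}\lambda^\top G(x)\ge\min\Big\{\operatorname{ord}x+\operatorname{ord}\lambda^\top DP(x),\ \min_i\operatorname{ord}\lambda_ip_i(x)\Big\}.\tag{8}$$

**Proof.** We may assume that $W\ne\{0\}$. Let $W_0$ be a smooth affine open part of $W$. On the space $Y$ of triples $(P,x,\lambda)$ with $P\in W_0$, let $\mathcal I$ be the ideal generated by the functions $x_j\lambda^\top\partial_jP(x)$ and $\lambda_ip_i(x)$. Let $Y'\to Y$ be its normalized blowup. After shrinking $W_0$, every component $E$ of the divisor of $\mathcal I\mathcal O_{Y'}$ dominates $W_0$.

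Extend $G$ to a regular vector field on $W_0$. At a general point of $E$, both $Y'$ and $E$ are smooth, and $E\to W_0$ is a submersion. Near such a point, $G$ lifts to a holomorphic vector field $\xi$ tangent to $E$. Differentiation along $\xi$ does not lower the order of vanishing along $E$. By the chain rule,

$$\lambda^\top G(x)=\sum_i\lambda_i\,\xi\big(p_i(x)\big)-\sum_j\lambda^\top\partial_jP(x)\,\xi(x_j).$$

Hence $\lambda^\top G(x)$ vanishes along each $E$ at least to the order of $\mathcal I$. By normality, it belongs to $\mathcal I\mathcal O_{Y'}$. Since $Y'\to Y$ is proper, its modulus on any compact subset of $Y$ is bounded by a constant times the largest modulus of the generators. This implies (8). □

We now extend Hickel's inequality to matrices, with integer exponents.

**Lemma 3.4.** Let $R=\mathcal O_N/(p_1,\dots,p_r)$, where $p_i(0)=0$ and $d=N-r\ge1$, and let $X$ be the zero set of the $p_i$. Let $y_0,\dots,y_{d-1}$ be linear forms with $\gamma:=\dim_{\mathbb C}R/(y)<\infty$, and put $\Lambda_j=\{y_0=\dots=y_{j-1}=0\}$. Let $B$ be a $\rho\times(d+\rho-1)$ matrix over $R$, with $\rho\ge1$ and $B(0)=0$. Suppose that positive integers $L_0,\dots,L_{d-1}$ satisfy

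$$\operatorname{ord}\lambda^\top B(x)\le\operatorname{ord}\lambda+L_j\operatorname{ord}x,\tag{9}$$

for all centered arcs $x$ in $X\cap\Lambda_j$ and all arcs $\lambda$. Then the ideal $I$ of maximal minors of $B$ satisfies

$$\dim_{\mathbb C}R/I\le\binom{d+\rho-1}{\rho-1}\,\gamma\,L_0\cdots L_{d-1}.$$

**Proof.** Let $S_\nu$ be the module of forms of degree $\nu$ in $R[\lambda_1,\dots,\lambda_\rho]$. Let $M\subset S_1$ be generated by the entries of $\lambda^\top B$. By (9) for $j=0$ and curve selection, $I$ vanishes on $X$ only at $0$. Thus $R/I$ and $S_1/M$ have finite length.

Since $\gamma<\infty$, the ring $R$ is a complete intersection of dimension $d$, hence Cohen–Macaulay. For such a ring, and a matrix of this size with entries in the maximal ideal and cokernel of finite length, the Buchsbaum–Rim theorem (Ref. 16; see also Ref. 17) states that

$$\dim_{\mathbb C}R/I=\lim_{\nu\to\infty}\frac{(d+\rho-1)!}{\nu^{d+\rho-1}}\,\dim_{\mathbb C}S_\nu/M^\nu.\tag{10}$$

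We also use the arc criterion (Ref. 18): a germ is integral over an ideal if, along every arc, its order is at least that of the ideal. Apply it on $(X\cap\Lambda_j)\times\mathbb C^\rho$. By (9), the ideal $\mathfrak b=y_j^{L_j}(\lambda_1,\dots,\lambda_\rho)$ is integral over the ideal $\mathfrak a$ generated by $M$. Hence $\mathfrak b^{\nu+s}\subset\mathfrak a^\nu$ for some $s$ and all $\nu$. Taking homogeneous parts in $\lambda$, we get

$$y_j^{L_j(\nu+s)}S_{\nu+s}\subset M^\nu S_s+(y_0,\dots,y_{j-1})S_{\nu+s}.$$

A power of $y_j$ annihilates $S_1/M$. So there is an integer $c$ such that, for all $j$ and all $\nu\ge0$,

$$y_j^{L_j\nu+c}S_\nu\subset M^\nu+(y_0,\dots,y_{j-1})S_\nu.\tag{11}$$

Order the exponents $\alpha\in\mathbb N^d$ lexicographically, with $\alpha_0$ most significant. Suppose that

$$\sum_j(\alpha_j-c)/L_j\ge\nu+d.\tag{12}$$

Then we can write $\nu=\sum\nu_j$ with integers $\nu_j\ge0$ such that, for each $j$, either $\nu_j=0$ or $\alpha_j\ge L_j\nu_j+c$. Factor a given monomial of degree $\nu$ in $\lambda$ as $\prod w_j$, with $\deg w_j=\nu_j$. By (11), each $y_j^{\alpha_j}w_j$ is congruent to an element of $M^{\nu_j}$ modulo $(y_0,\dots,y_{j-1})$.

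Multiply these elements and expand. A term whose first error factor has index $j$ is divisible by $y_0^{\alpha_0}\cdots y_{l-1}^{\alpha_{l-1}}y_l^{\alpha_l+1}$ for some $l<j$. Therefore

$$y^\alpha S_\nu\subset M^\nu+\sum_{\beta>\alpha}y^\beta S_\nu.$$

Filter $Q=S_\nu/M^\nu$ by the submodules $\sum_{\beta\ge\alpha}y^\beta Q$. Only finitely many $y^\alpha Q$ are nonzero. The quotient belonging to $\alpha$ is an image of $S_\nu/(y)S_\nu$, so its dimension is at most $\gamma\binom{\nu+\rho-1}{\rho-1}$. It vanishes if (12) holds. The number of exponents violating (12) is $(1+o(1))L_0\cdots L_{d-1}\nu^d/d!$. Substitution in (10) proves the lemma. □

The next two lemmas will supply the exponents $L_j$. Put $h=\lceil(6k+6)^{1/3}\rceil$ and

$$a_j=\begin{cases}3,&j\ge h,\\4,&j<h\text{ and }j^4\ge24k,\\k+2,&\text{otherwise},\end{cases}\qquad\Gamma=\prod_{0\le j<h}a_j.$$

Then

$$\log_2\Gamma=O(k^{1/3}),\qquad h^2(h+1)/2>k+1.\tag{13}$$

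We shall use the following fact. Vanishing on an irreducible cone of dimension $j\ge1$ imposes at least $\binom{j+a-1}{a}$ independent conditions on forms of degree $a$. This holds because $j$ of the coordinates are algebraically independent on the cone.

**Lemma 3.5.** Let $\ell\ge k+3$. In the space of polynomial maps from $\mathbb C^N$ to a fixed coordinate space with terms of degrees $2,\dots,\ell$, let $\mathcal T$ be a linear subspace of codimension at most $k$. Let $\Lambda\subset\mathbb C^N$ be a general linear subspace of codimension $j$. Then, for every centered arc $x$ in $\Lambda$ and every coordinate vector $e_i$, there is a polynomial $g$ with

$$ge_i\in\mathcal T,\qquad\operatorname{ord}g(x)\le a_j\operatorname{ord}x.$$

**Proof.** Fix $i$. Let $I_a$ be the space of parts of degree $a$ of those $g$ which have order at least $a$ and satisfy $ge_i\in\mathcal T$. The codimensions of $I_2,\dots,I_\ell$ in the respective spaces of forms sum to at most $k$. It suffices to find $a\le a_j$ such that $I_a$ has no common zero in $\Lambda\setminus\{0\}$.

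One of $I_2,\dots,I_{k+2}$ has codimension zero, which settles the last case in the definition of $a_j$. In the other two cases, $a=a_j$ satisfies $\binom{j+a}a>k$. By the fact above, the zero cone of $I_a$ has dimension at most $j$. It therefore meets $\Lambda$ only at $0$. □

For a $\rho$-tuple $q$ of quadratic forms on $\mathbb C^N$, put

$$\operatorname{Sing}(q)=\{x\mid q(x)=0,\ \operatorname{rank}Dq(x)<\rho\}.$$

**Lemma 3.6.** In the space of these $\rho$-tuples, the following holds.

(a) The tuples whose zero set has dimension at least $\max(N-\rho,0)+h$ form a set of codimension greater than $k+1$.

(b) Let $\rho\ge1$, $c\ge0$, and $c+\rho\le k+1$. Put $s=\sqrt{2(c+\rho)}$ and $\sigma=\max(s-\rho+1,0)$. The tuples with $\dim\operatorname{Sing}(q)\ge\sigma+2h$ form a set of codimension greater than $c$.

**Proof.** (a) Impose the equations one at a time. The dimension drops by at most one at each step, so it fails to drop in at least $h$ steps. In each such step, the new form vanishes on one of the finitely many top-dimensional components of the preceding zero set. These have dimension at least $h$, so the step costs at least $h(h+1)/2$ conditions. Now use (13).

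(b) Let $W$ be irreducible, of codimension at most $c$. We show that $\dim\operatorname{Sing}(q)<\sigma+2h$ for general $q\in W$. For $[\lambda]\in\mathbb P^{\rho-1}$, put

$$Z_\lambda=\{x\mid q(x)=0,\ \lambda^\top Dq(x)=0\}.$$

First fix $\lambda$. After a linear change of the components, $\lambda^\top q=q_1$, and $Z_\lambda$ is the zero set of the other $\rho-1$ forms on the kernel of $q_1$. The forms $q_1$ of corank $j>s$ have codimension $j(j+1)/2>c+\rho$. If the corank is at most $s$, then (a), applied on the kernel, shows that the condition $\dim Z_\lambda\ge\sigma+h$ has codimension greater than $c+\rho$. Letting $[\lambda]$ vary, we conclude that a general $q\in W$ satisfies

$$\dim Z_\lambda<\sigma+h,\qquad\text{for all }[\lambda].\tag{14}$$

Suppose that an irreducible component $Z$ of $\{(x,[\lambda])\mid x\in Z_\lambda\}$ has an $x$-projection of dimension at least $\sigma+2h$. By (14), its $\lambda$-projection has dimension at least $h$. Normalize one coordinate of $\lambda$ to $1$ on an open part of $Z$, and choose $h$ algebraically independent coordinates $\lambda_i$. The $x$-projection has dimension at least $2h$, so we can adjoin $h$ coordinates $x_j$ while preserving algebraic independence.

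The resulting $h^2(h+1)/2$ products $\lambda_ix_jx_l$ are linearly independent on $Z$. Thus the linear map $G\mapsto\lambda^\top G(x)|_Z$, defined on tuples of quadratic forms, has rank greater than $c$. But it vanishes on $T_qW$, by Lemma 3.3 for constant arcs. This is a contradiction. □

Fix $\ell\ge k+3$. Let $J(N,r)$ be the space of polynomial maps $P=(p_0,\dots,p_r)^\top$ on $\mathbb C^N$ of degree at most $\ell$ with $P(0)=0$. Define $\mu(P)$ as before, now in $\mathcal O_N$, and put $\rho(P)=r+1-\operatorname{rank}DP(0)$. We can now treat the special case.

**Lemma 3.7.** Let $N=d+r$, $d\ge1$. Let $W\subset J(N,r)$ be an irreducible algebraic set of codimension at most $d+k$, on which $Dp_1(0)=\dots=Dp_r(0)=0$. Then a general $P\in W$ satisfies

$$\mu(P)\le2^{\kappa\sqrt k+Ck^{1/3}},$$

where $C$ is absolute, and in particular independent of $\ell$. If $\rho(P)=1$ for general $P\in W$, then $\kappa$ can be replaced by $\sqrt2$.

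**Proof.** Let $\rho\in\{r,r+1\}$ be the general value of $\rho(P)$. If $\rho=0$, then $\mu(P)=0$. So let $\rho\ge1$.

Let $J'$ be the subspace on which the linear parts of $p_1,\dots,p_r$ vanish, and also that of $p_0$ if $\rho=r+1$. It contains $W$ and has codimension $\rho N$. The codimension $c$ of $W$ in $J'$ is at most $d+k-\rho N$. Hence

$$c+\rho+(\rho-1)N\le k+1.\tag{15}$$

In particular, $c\le k$. Below, the linear forms $y_j$, and thus the subspaces $\Lambda_j$, are chosen generally.

*Step 1. The constraints.* We claim that

$$\gamma=\dim_{\mathbb C}\mathcal O_N/(p_1,\dots,p_r,y_0,\dots,y_{d-1})\le2^r\Gamma.\tag{16}$$

This is clear for $r=0$. Otherwise, restrict $(p_1,\dots,p_r)$ to a fixed $r$-plane, obtaining a map $\Phi:\mathbb C^r\to\mathbb C^r$ with terms of degrees $2,\dots,\ell$. Restriction is a linear surjection from $J'$ onto the space of such maps. So $\Phi$ is a general point of an irreducible set $W'$ of codimension at most $k$.

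Let $x$ be a centered arc in $\mathbb C^r$, of order $o$. The vector $v=\tau^{1-o}\dot x$ has order zero, and

$$\operatorname{ord}D\Phi(x)v\ge\operatorname{ord}\Phi(x)-o.$$

The Smith normal form of the square matrix $D\Phi(x)$ then yields an arc $\lambda$ of order zero with

$$\operatorname{ord}\lambda^\top D\Phi(x)\ge\operatorname{ord}\Phi(x)-o.$$

Choose $i$ with $\lambda_i(0)\ne0$. By (8), $\operatorname{ord}g(x)\ge\operatorname{ord}\Phi(x)$ whenever $ge_i\in T_\Phi W'$. Lemma 3.5 now gives $\operatorname{ord}\Phi(x)\le a_j\operatorname{ord}x$ on a general subspace of codimension $j$.

For $j\ge h$, we even have $\operatorname{ord}\Phi(x)=2\operatorname{ord}x$. Indeed, by Lemma 3.6(a), the quadratic part of $\Phi$ has a zero set of dimension less than $h$. Lemma 3.4, with $R=\mathcal O_r$ and the one-row matrix $\Phi^\top$, gives $\dim_{\mathbb C}\mathcal O_r/(\Phi)\le2^r\Gamma$. This dimension is upper semicontinuous in the $r$-plane, which proves (16).

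*Step 2. A first estimate for the Jacobian.* Let $x$ be a centered arc in $X=\{p_1=\dots=p_r=0\}$, and let $\lambda$ be a nonzero arc. From

$$\lambda_0\,\frac{d}{d\tau}p_0(x)=\lambda^\top DP(x)\,\dot x,$$

we get $\operatorname{ord}\lambda_0p_0(x)\ge\operatorname{ord}x+\operatorname{ord}\lambda^\top DP(x)$. So the minimum in (8) equals its first entry.

Apply Lemma 3.5 to the elements of $T_PW$ without linear part; these have codimension at most $c$ among all maps in $J(N,r)$ without linear part. Choosing $i$ with $\operatorname{ord}\lambda_i=\operatorname{ord}\lambda$, we obtain

$$\operatorname{ord}\lambda^\top DP(x)\le\operatorname{ord}\lambda+(a_j-1)\operatorname{ord}x,\qquad\text{on }X\cap\Lambda_j.\tag{17}$$

*Step 3. The exponent one.* Let $q_1,\dots,q_r$ be the quadratic parts of $p_1,\dots,p_r$. We define a form $q_0$ and a $\rho$-tuple $q$ of quadratic forms as follows.

- If $\rho=r+1$, let $q_0$ be the quadratic part of $p_0$, and let $q=(q_0,\dots,q_r)$.
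- If $\rho=r$, let $q_0\neq0$ be the linear part of $p_0$, and let $q$ be the restriction of $(q_1,\dots,q_r)$ to $\ker q_0$.

For a fixed linear part of $p_0$, the tuple $q$ depends linearly and surjectively on the remaining coefficients. Hence the exceptional set of Lemma 3.6(b) defines a subset of $J'$ of codimension greater than $c$. A general $P\in W$ avoids it.

Consider the cone

$$Z=\{v\mid q_1(v)=\dots=q_r(v)=0,\ \operatorname{rank}D(q_0,\dots,q_r)(v)\le r\}.$$

In both cases, $Z\cap\{q_0=0\}=\operatorname{Sing}(q)$. With $s,\sigma$ as in Lemma 3.6, it follows that

$$\zeta:=\dim Z\le\sigma+2h+1.$$

Let $j\ge\zeta$, so that $Z\cap\Lambda_j\subset\{0\}$. Let $x=\tau^ov+\cdots$, with $v\ne0$, be a centered arc in $X\cap\Lambda_j$. Then $q_1(v)=\dots=q_r(v)=0$ and $v\notin Z$. Divide each row of $DP(x)$ by $\tau^o$, except for the top row if $\rho=r$. The resulting matrix has full row rank at $\tau=0$. Therefore

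$$\operatorname{ord}\lambda^\top DP(x)\le\operatorname{ord}\lambda+\operatorname{ord}x,\qquad\text{on }X\cap\Lambda_j,\ j\ge\zeta.\tag{18}$$

*Step 4. The count.* If $\rho=r+1$, put $B=DP$. If $\rho=r$, invertible row and column operations over $\mathcal O_N$ bring $DP$ to the form $\operatorname{diag}(1,B)$. In both cases, $B$ has size $\rho\times(d+\rho-1)$, vanishes at $0$, has the same ideal of maximal minors as $DP$, and inherits (17) and (18).

Apply Lemma 3.4, with $L_j=a_j-1$ for $j<\zeta$ and $L_j=1$ otherwise. Put $u=\rho-1$ and $N'=d+u\le N$. We obtain

$$\mu(P)\le\binom{N'}u\,2^{r+\zeta}\,\Gamma^2.$$

Put $p=u/N'$. We have $\binom{N'}u\le2^{N'\mathcal H(p)}$ and $r+\sigma\le1+\max(u,s)$. So (13) and (15) give

$$\log_2\mu(P)\le N'\mathcal H(p)+\max(u,s)+O(k^{1/3}),\qquad uN'+s^2/2\le k+1.\tag{19}$$

If $\rho=1$, then $u=p=0$ and $s\le\sqrt{2k+2}$, and we are done. Otherwise, (5) gives

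$$N'\mathcal H(p)+u=\sqrt{uN'}\;\frac{p+\mathcal H(p)}{\sqrt p}\le\kappa\sqrt{k+1}.\tag{20}$$

It remains to estimate $N'\mathcal H(p)+s$. Put $w=\sqrt p$. From $-(1-p)\ln(1-p)\le p-p^2/2$, we get

$$(\ln2)\,\mathcal H(p)/\sqrt p\le w-2w\ln w-w^3/2.$$

The right side is concave, and its tangent at $w=1/2$ is at most $2\ln2-1/4$ on $[0,1]$. Thus $\mathcal H(p)\le1.64\sqrt p$. On the other hand, taking $p=1/3$ in (5) gives

$$\kappa^2\ge3(\log_23-1/3)^2>4.69>1.64^2+2.$$

By the Cauchy–Schwarz inequality,

$$N'\mathcal H(p)+s\le1.64\sqrt{uN'}+\sqrt2\,\sqrt{s^2/2}\le\kappa\sqrt{k+1}.\tag{21}$$

The lemma follows from (19)–(21). □

**Proof of Theorem 2.4(i).** Let $b$ be the integer part of the bound in Lemma 3.7, and take $\ell\ge\max(b+1,k+3)$. Let $I$ be the ideal defining $\mu$, and let $\mathfrak m$ be the maximal ideal. By Nakayama's lemma, $\mu>b$ holds if and only if $I+\mathfrak m^{b+1}$ has codimension greater than $b$. This is an algebraic condition on the $\ell$-jet, and it is unchanged by complexification.

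We claim that

$$\mathcal B=\{P\in J(n,m)\mid\mu(P)>b\}$$

has codimension greater than $d+k$. Consider the part of $\mathcal B$ where the constraint gradients at $0$ have rank $m-r$. Put $N=d+r$ and $x=(x',x'')\in\mathbb C^N\times\mathbb C^{m-r}$. Up to finitely many renumberings, we may work on the open subset of $J(n,m)$ where $D_{x''}(p_{r+1},\dots,p_m)(0)$ is nonsingular.

Solve $p_{r+1}=\dots=p_m=0$ for $x''$, and substitute the solution in $(p_0,\dots,p_r)$. In the local coordinates $(x',p_{r+1},\dots,p_m)$, one sees that this preserves $\mu$ and $\rho$. On the part of $\mathcal B$ under consideration, the remaining $r$ constraints have zero gradients at $0$.

Taking the $\ell$-jet of the reduced germ defines a rational map to $J(N,r)$, regular on our open set. It is a submersion, because adding a polynomial map in $x'$ to $(p_0,\dots,p_r)$ adds the same map to the image. By Lemma 3.7, the elements of $J(N,r)$ with zero constraint gradients and $\mu>b$ have codimension greater than $d+k$. So does their preimage, which proves the claim. The same argument applies to the set where $\rho=1$ and $\mu$ exceeds the smaller bound.

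Take the real points of the Zariski closures of these two sets, and add the $m$ equations $F_0(z)=0$. This defines a closed algebraic set of $\ell$-jets of families, of codimension greater than $m+d+k=n+k$. It is a finite union of manifolds. By Thom's transversality theorem (Refs. 15 and 19), the families whose jets avoid it are dense. They form an open set, since the set avoided is closed. These families satisfy both bounds for $\mu$.

Finally, let $\mu=\mu(F,\bar z)<\infty$. Consider the ring of smooth germs at $\bar z$ modulo $F_0$ and the maximal minors of $D_xF$. Its quotient by $(t-\bar t)$ has dimension $\mu$. By the Malgrange preparation theorem (Ref. 19), it is therefore generated by $\mu$ elements over the ring of smooth germs in $t$.

Express the finitely many monomials in $x$ of degree at most $\mu$ in these generators. The resulting identities hold on $\Sigma(F)$ in a common neighborhood of $\bar z$. For each fixed $t$, these monomials thus span a space of dimension at most $\mu$ on the g.c. points in that neighborhood. But polynomials of degree at most $\mu$ interpolate arbitrary values at $\mu+1$ distinct points. Hence $b(F,\bar z)\le\mu$, and the proof is complete. □

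## 4. Final Remarks

Theorem 2.4 determines the leading term of the logarithm of the largest unavoidable branching number, the maximum being taken over all $n$ and $m$. It leaves open the size of the next term, and it does not give the exact value for a prescribed triple $(n,m,k)$. The quotient in (5) is largest near $p=0.365$, so the examples have about $1.65\sqrt k$ variables and $0.60\sqrt k$ constraints.

The restriction to equality constraints is essential for the order of growth. Consider the family

$$\text{minimize }\sum_{i=1}^k(t_ix_i-x_i^2),\ \text{ subject to }x\ge0.$$

If all $t_i>0$, it has $2^k$ nondegenerate Kuhn–Tucker points, given by $x_i\in\{0,t_i/2\}$. They coalesce as $t\to0$. After a small perturbation of the data, the constraints can be used as coordinates, and the rescaling of Lemma 3.2 shows that this branching persists. With inequality constraints, there is consequently no dimension-free bound that is subexponential in $k$.
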